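# An elementary proof that Student's t minimizes the t-index

Claude

*Autonomous unpublished manuscript*

**Summary.** Nason (2001) showed that his Student's t projection index is uniquely minimized, among densities with zero mean and identity variance, by the sphered Student's t-density. We give a short proof, with the sharp constant and the case of equality, for every dimension and all real degrees of freedom $\nu>2$. The simplest earlier proofs that we know combine a convexity inequality with the variance of the t-density or an equivalent integral. Ours needs neither as an input. Its only inequality is that the minimum of two numbers exceeds neither of them, and the only integral of the t-density that it requires is the total mass. The variance then follows as a by-product.

*Keywords:* Exploratory projection pursuit; Student's t-index; Rényi entropy; sphering

## 1 Introduction

Projection pursuit ranks low-dimensional views of multivariate data by means of a *projection index*. The data are usually *sphered* first, so that each projected density has zero mean and identity variance. Which sphered density does a given index find least interesting? Nason (2001, Theorem 1) constructed an index for which the answer is Student's t on $\nu\ge3$ degrees of freedom. He proved this by expressing the excess of the index over its value at Student's t through two F-divergences.

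The same theorem is known in information theory as the maximization of Rényi entropy under a covariance constraint, and two shorter arguments are established there. One uses the tangent to a concave power, see Costa, Hero and Vignat (2003) or, recently, Hino (2026). The other uses Hölder's inequality, see Lutwak, Yang and Zhang (2005) or Johnson and Vignat (2007). Each has two jobs to do: a convexity inequality compares the competing density with the t-density, and a moment calculation for the t-density turns the comparison into the stated bound.

This article does both jobs with one calculation. We write the integrand of the index as an area and cut the area in two. One piece is controlled by the sphering of the competing density and the other by rescaling the t-density. Section 2 states the theorem, Section 3 proves it and Section 4 compares the proof with its predecessors.

Integrals without limits are over $\mathbb{R}^p$ with respect to Lebesgue measure.

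## 2 The Student's t-index

Fix an integer $p\ge1$ and a real number $\nu>2$, and write

$$k=\frac{\nu+p}{2}>1,\qquad q=1-\frac1k=\frac{\nu+p-2}{\nu+p},\qquad r=r(\mathbf{x})=\frac{\mathbf{x}^T\mathbf{x}}{\nu-2}.$$

**Definition 1 (Sphered Student's t-density)** *The density $t=t_{\nu,p}$ on $\mathbb{R}^p$ is*

$$t(\mathbf{x})=c\,(1+r)^{-k},\qquad\text{where}\quad c=\frac{\Gamma(k)}{\{\pi(\nu-2)\}^{p/2}\,\Gamma(\nu/2)}.\tag{1}$$

The value of $c$ matters only because it makes $\int t=1$, a standard fact which Appendix A verifies for completeness. Despite its name, we do not assume that $t$ is sphered.

**Definition 2 (Student's t-index)** *The index of a density $f$ on $\mathbb{R}^p$ is*

$$I^{\mathrm{TI}}_\nu(f)=-\int f(\mathbf{x})^{q}\,d\mathbf{x}.$$

The following is Nason's theorem, with his constant. The extension from $\nu\ge3$ to $\nu>2$ is also known (Johnson and Vignat, 2007, Proposition 1.3).

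**Theorem 1** *Let $\nu>2$. Every sphered density $f$ on $\mathbb{R}^p$ satisfies*

$$I^{\mathrm{TI}}_\nu(f)\ \ge\ C_{\nu,p}:=-\frac{\nu+p-2}{\nu-2}\,c^{-1/k},$$

*and equality holds if and only if $f=t$ almost everywhere.*

## 3 Minimization by cutting an area in two

**Proof:** (of Theorem 1). For $y>0$ the decreasing curve $a\mapsto ca^{-k}$ crosses height $y$ at $a_0=(c/y)^{1/k}$. Hence

$$\int_0^\infty\min(y,\,ca^{-k})\,da=a_0y+\frac{a_0y}{k-1}=\frac{c^{1/k}}{q}\,y^q,$$

and the outer expressions also agree when $y=0$. Put $y=f(\mathbf{x})$. Bound the minimum by its first entry for $a\le1+r$, and by its second entry for $a=b+r$ with $b>1$. This gives

$$\frac{c^{1/k}}{q}\,f(\mathbf{x})^q\ \le\ (1+r)f(\mathbf{x})+\int_1^\infty c\,(b+r)^{-k}\,db.\tag{2}$$

Equality holds exactly when the cut $a=1+r$ is at the crossing, that is, when $f(\mathbf{x})=t(\mathbf{x})$. Otherwise we have chosen the strictly larger entry on an interval.

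Now integrate (2) over $\mathbf{x}$. The positive function $c(b+r)^{-k}=b^{-k}\,t(\mathbf{x}/\sqrt b)$ has integral $b^{p/2-k}=b^{-\nu/2}$, and $\int\mathbf{x}^T\mathbf{x}f=p$ because $f$ is sphered. Exchanging the order of integration therefore yields

$$\frac{c^{1/k}}{q}\int f^q\ \le\ 1+\frac{p}{\nu-2}+\int_1^\infty b^{-\nu/2}\,db=\frac{\nu+p}{\nu-2}.\tag{3}$$

Multiplying by $-qc^{-1/k}$ gives the stated bound. Since the right-hand side of (3) is finite, equality holds if and only if it holds in (2) for almost every $\mathbf{x}$, that is, if and only if $f=t$ almost everywhere. □

The calculation also shows that the bound is attained by a sphered density.

**Corollary 1** *For $\nu>2$ the density $t$ is sphered, and so $I^{\mathrm{TI}}_\nu(t)=C_{\nu,p}$.*

**Proof:** The last term of (2) equals $(1+r)t/(k-1)$, and we found its integral to be $2/(\nu-2)$. Thus $\int(1+r)t=1+p/(\nu-2)$, which says that $\int\mathbf{x}^T\mathbf{x}\,t=p$. By spherical symmetry $t$ has zero mean and identity variance, and Theorem 1 gives the value of its index. □

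## 4 Proof comparison

### 4.1 List of earlier proofs

We summarize the earlier arguments in our notation, omitting whatever they do not need for Theorem 1. Most begin from the variance of $t$, which is quoted or computed separately. Since $t^{q-1}=c^{-1/k}(1+r)$ is quadratic, knowing that both $f$ and $t$ are sphered gives

$$\int t^{q-1}f=\int t^q=-C_{\nu,p}.\tag{4}$$

Nason (2001) uses (4) to represent $I^{\mathrm{TI}}_\nu(f)-I^{\mathrm{TI}}_\nu(t)$ as a positive combination of two F-divergences. He then applies Csiszár's inequality, with its equality case, to each.

Hino (2026, Section A.3) uses strict concavity of $y^q$, that is, the tangent inequality

$$f^q\le t^q+q\,t^{q-1}(f-t),\tag{5}$$

and removes the integral of the linear term by (4). Up to a constant factor, the integrated gap in (5) is the directed divergence used by Costa, Hero and Vignat (2003), as described in Johnson and Vignat (2007, Section A.1). This is the simplest earlier proof that we know and the closest to ours.

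Johnson and Vignat (2007), following Lutwak, Yang and Zhang (2005), combine (4) with the non-negativity of a relative Rényi entropy. This amounts to Hölder's inequality,

$$\int f^q\le\left\{\int(1+r)f\right\}^{q}\left\{\int(1+r)^{1-k}\right\}^{1-q},$$

together with its equality case. Alternatively the last integral can be evaluated as a beta integral, as in the more general inequalities of Reeves (2017). Given the mass of $t$, that evaluation is equivalent to finding its variance. For $\nu=3$ and $p=1$ the bound reads $\int\sqrt f\le\sqrt{2\pi}$. This is a form of the inequality of Carlson (1934), and the Hölder argument reduces to the Cauchy–Schwarz proof of Hardy (1936).

### 4.2 What is saved

Table 1 lists what each proof must establish or quote, apart from $\int t=1$ and the basic rules of integration.

*Table 1: Inputs to proofs of Theorem 1.*

| Proof | Source of the inequality and its equality case | Further integral of $t$ required |
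|---|---|---|
| F-divergence | Csiszár's inequality, twice | variance |
| Tangent | strict concavity of $y^q$ | variance |
| Hölder | Hölder's inequality | variance, or a beta integral |
| Section 3 | $\min(u,v)\le u$ and $\min(u,v)\le v$ | none |

The proof in Section 3 never uses (4) and never evaluates the index at $t$. The constant appears in (3) as the sum of $1$, $p/(\nu-2)$ and $2/(\nu-2)$, and the same display shows that the index is finite.

Inequality (2) is not itself new: evaluating its last integral and rearranging gives (5). Proving such an inequality by comparing areas is the classical argument for the inequality of Young (1912). Integrals of minima are also a standard way of representing F-divergences, see Liese and Vajda (2006). The step that we have not seen in earlier proofs of this theorem is to leave the tail area in (2) *unevaluated* and integrate over $\mathbf{x}$ first. The tail is then a superposition of rescaled copies of $t$, whose masses are already known. In this way the area that proves the inequality also does the work of the moment calculation.

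## 5 Conclusions and further work

This article has proved Nason's theorem in full from the integral of a power, a change of scale and one exchange of non-negative integrals. The simplification lies in how much has to be established from the definitions. If strict concavity and the variance of Student's t are both quoted, then the tangent proof also takes only a few lines, and we do not claim to improve on that line count. The present proof is of comparable length without either input, and it yields both the tangent inequality (5) and the variance along the way.

The calculation of the tail depends on $r$ being homogeneous in $\mathbf{x}$. It might therefore be useful in designing indices for data standardized by a homogeneous measure of spread that is less sensitive to outliers than the variance. We have not pursued this here.

## A Total mass of the Student's t-density

This standard calculation confirms the constant in (1). Euler's integral and the Gaussian integral give, respectively,

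$$\Gamma(k)(1+r)^{-k}=\int_0^\infty s^{k-1}e^{-s(1+r)}\,ds\qquad\text{and}\qquad\int e^{-sr}\,d\mathbf{x}=\left\{\frac{\pi(\nu-2)}{s}\right\}^{p/2}\quad(s>0).$$

The integrands are positive and $k-p/2=\nu/2$, so

$$\Gamma(k)\int(1+r)^{-k}\,d\mathbf{x}=\{\pi(\nu-2)\}^{p/2}\int_0^\infty s^{\nu/2-1}e^{-s}\,ds=\{\pi(\nu-2)\}^{p/2}\,\Gamma(\nu/2).$$

Hence $\int t=1$. □
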